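\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\title{Inference on Optimal Profit:\\ A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gon\c{c}alves and Furtado (2024) claim that a monopolist's optimal profit is Fr\'echet differentiable at every type distribution, and hence that its sample analogue is asymptotically normal and can be bootstrapped. Both claims are false as stated. The inference result holds if and only if all optimal menus earn the same profit from almost every type. I give a short proof that compares the sample with its histogram and needs no functional limit theorem or delta method. A single argument covers both the estimator and the bootstrap. For all remaining distributions, the same tools give the limit law and a consistent resampling scheme.

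\medskip\noindent
\textbf{Keywords:} Nonlinear pricing; Envelope theorem; Asymptotic normality; Bootstrap.\\
\textbf{JEL Classifications:} C14; D42; D82.
\end{abstract}

\section{Introduction}

A firm that has surveyed some of its consumers can compute the best menu for that sample and the profit this menu earns there. To use that number as a forecast of attainable profit, it needs a margin of error. Gon\c{c}alves and Furtado (2024), henceforth GF, propose one in the screening model of Maskin and Riley (1984). Their main result has two parts: an envelope theorem (their Theorem 2) and, as its consequence, asymptotic normality with a valid bootstrap (their Theorem 3).\footnote{All references are to the May 2024 arXiv text.}

Neither part can be proved at its stated strength, because both are false. Normality fails in a market with two types (Example \ref{ex}). With linear utility and cost, Fr\'echet differentiability fails at every distribution that yields positive profit (Proposition \ref{prop:fail}). Assuming a unique optimum therefore does not repair GF's argument.

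This paper proves the conclusion of their Theorem 3 at exactly the distributions where it is true, with no added assumption on utility, cost or menus (Theorem \ref{thm:main}). The proof has three steps. First, nearly optimal menus have nearly the same profit function. Second, by revealed preference, the error in the envelope formula is bounded by the sampling error of a function with small mean absolute value and bounded variation. Third, such a function has negligible sampling error: its small mean absolute value controls the error across the cells of a histogram, and its bounded variation controls the error within them.

\subsection{Related Literature}

The only earlier argument I know for this model is GF's, which combines subdifferentials on a function space with a von Mises expansion. The error is in the proof of their Theorem 2. A subgradient $D$ of the value function $\Pi$ at $F$ satisfies $\Pi(F)-\Pi(G)\le D(F-G)$, and the proof uses the opposite inequality.

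The closest correct results concern general optimal values. Shapiro (1991) and D\"umbgen (1993) extend the delta method to directionally differentiable maps. R\"omisch (2004) and C\'arcamo, Cuevas and Rodr\'iguez (2020) differentiate infima and suprema over arbitrary sets. Kr\"atschmer (2021) and Nguyen, Westerhout and Guo (2026) obtain limit laws for nonsmooth sample average approximations. Fang and Santos (2019) show that, with Gaussian limits, the standard bootstrap is consistent exactly when the derivative is linear.

The limit laws below have the form this literature predicts, and I claim no novelty for that form. The shortest proof I can assemble from it needs a uniform central limit theorem for profit functions, Hadamard differentiability of the supremum, the functional delta method, and bootstrap versions of the first and third. It also needs a compactness argument such as Lemma \ref{lem:menus} to identify the limit. I keep that argument and replace the rest by two inequalities, Theorem \ref{thm:env} and Lemma \ref{lem:hist}. The proof of normality then involves weak convergence of real random variables only, and gives bootstrap consistency almost surely.

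The individual devices are classical. The revealed-preference inequality underlies the envelope theorems of Danskin (1966) and Milgrom and Segal (2002). Interpolating the empirical distribution on a quantile grid is an idea I take from Kiefer and Wolfowitz (1976), and Lemma \ref{lem:hist} is a finite-sample form of the equicontinuity behind Donsker's (1952) theorem. Treating the bootstrap through deterministic sequences of distributions follows Bickel and Freedman (1981) and Beran (1984).

\medskip
Section \ref{sec:setup} recalls the model. Section \ref{sec:profit} gives the counterexamples and a corrected envelope theorem, and Section \ref{sec:inf} proves the main result. Section \ref{sec:ties} covers the remaining distributions, and Section \ref{sec:end} concludes. Of the proofs deferred to the Appendix, the main result uses only Appendix A.

\section{Setup}\label{sec:setup}

The model is that of GF. Types lie in $\Theta=[\underline\theta,\overline\theta]$ and quantities in $X=[0,\overline x]$. Let $\mathcal F$ be the set of all distribution functions on $\Theta$, and let $\|\cdot\|$ be the supremum norm. Type $\theta$ gets utility $v(\theta,x)-p$ from the item $(x,p)$. The function $v$ is twice continuously differentiable, supermodular, concave in $x$, and increasing in each argument (strictly where positive). It vanishes if $\theta=\underline\theta$ or $x=0$. The cost $c$ is twice differentiable, convex and strictly increasing, with $c(0)=0$.

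A \emph{menu} is a compact set $M\subset X\times\mathbb R_+$ that contains $(0,0)$ and no other item of price zero. An indifferent consumer takes the item most profitable for the firm. Any remaining indifference does not affect profit, and I resolve it in favour of the largest quantity. Write $(x_M(\theta),p_M(\theta))$ for the choice of type $\theta$, and define
\[
g_M:=p_M-c\circ x_M,\qquad \pi(M,F):=\int g_M\dd F,\qquad \Pi(F):=\sup_M\pi(M,F).
\]
Call $g_M$ the \emph{profit function} of $M$. Let $\mathcal M^*(F)$ be the set of menus that attain $\Pi(F)$.

\begin{definition}
$F$ is \emph{tie-free} if $g_M=g_{M'}$ $F$-almost surely for all $M,M'\in\mathcal M^*(F)$.
\end{definition}

The firm observes $n$ independent draws from $F_0\in\mathcal F$, with empirical distribution $\hat F_n$. Let $\hat F_n^*$ be the empirical distribution of $n$ independent draws from $\hat F_n$, and put
\[
T_n:=\sqrt n\,\big(\Pi(\hat F_n)-\Pi(F_0)\big),\qquad T_n^*:=\sqrt n\,\big(\Pi(\hat F_n^*)-\Pi(\hat F_n)\big).
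\]
GF make two assertions for every $F_0$ and every $M\in\mathcal M^*(F_0)$. Their Theorem 2 says that $H\mapsto\int g_M\dd H$ is the Fr\'echet derivative of $\Pi$ at $F_0$ in the norm $\|\cdot\|$. Their Theorem 3 says that $T_n$, and $T_n^*$ given the data, converge in distribution to $N(0,\Var_{F_0}g_M)$.

Besides textbook results (Helly's selection theorem and the ordinary central limit theorem), I use the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990). If $G$ is the empirical distribution of $n$ independent draws from any distribution $F$ on $\mathbb R$, then
\begin{equation}\label{dkw}
\Prob(\|G-F\|>t)\le 2e^{-2nt^2}\qquad\text{for all }t>0.
\end{equation}
In particular, $\E\|G-F\|^4\le\int_0^\infty 8t^3e^{-2nt^2}\dd t=n^{-2}$.

Finally, write $V(h)$ for the total variation of a function $h$. For distributions $F,G$ on a compact interval,
\begin{equation}\label{bv}
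\Big|\int h\dd(G-F)\Big|\le V(h)\,\|G-F\|.
\end{equation}
For nondecreasing $h$, this follows by integrating over $y$ the probabilities of the upper intervals $\{h>y\}$, which differ under $F$ and $G$ by at most $\|G-F\|$. The Jordan decomposition gives the general case.

\section{Optimal Profit}\label{sec:profit}

\subsection{Existence and Stability}

The economic structure enters the main proof through one lemma. Let $L:=v(\overline\theta,\overline x)+c(\overline x)$.

\begin{lemma}\label{lem:menus}
(i) Every menu satisfies $|g_M|\le L$ and $V(g_M)\le L$.

(ii) If $\pi(M_n,F)\to\Pi(F)$, then a subsequence of $g_{M_n}$ converges in $L^1(F)$ to $g_M$ for some $M\in\mathcal M^*(F)$. In particular, $\mathcal M^*(F)\neq\emptyset$.
\end{lemma}

Both parts hold because quantities and payments increase with the type; the details are in Appendix A. By (i) and \eqref{bv}, each $\pi(M,\cdot)$ is $L$-Lipschitz, and therefore so is $\Pi$. GF obtain existence and Lipschitz continuity by other arguments.

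\subsection{Counterexamples}

Call the case $\Theta=X=[0,1]$, $v(\theta,x)=\theta x$, $c(x)=\kappa x$ with $0<\kappa<1$ the \emph{linear model}. There a posted price is optimal, as in Myerson (1981); Appendix B checks this for arbitrary $F$. Thus
\begin{equation}\label{posted}
\Pi(F)=\max_{t\in[\kappa,1]}(t-\kappa)\,\Prob_F(\theta\ge t).
\end{equation}

\begin{example}\label{ex}
Let $\kappa=1/4$, and let $F_0$ put equal mass on $1/2$ and $3/4$. Each of these two prices earns $1/4$. If $q_n$ is the sample share of high types, then $\Pi(\hat F_n)=\max\{1/4,q_n/2\}$. Hence
\[
T_n=\max\big\{0,\tfrac12\sqrt n\,(q_n-\tfrac12)\big\}\overset{d}{\to}\max\{0,Z/4\},\qquad Z\sim N(0,1).
\]
The limit is not normal, contrary to GF's Theorem 3.\qed
\end{example}

Their Theorem 2 fails even when the optimal price is unique.

\begin{proposition}\label{prop:fail}
In the linear model, $\Pi$ is not Fr\'echet differentiable at any $F$ with $\Pi(F)>0$, even if perturbations must stay in $\mathcal F$.
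\end{proposition}

The proof, in Appendix B, places mass $\varepsilon$ at distance $\varepsilon^2$ below the lowest optimal price. A price cut that costs at most $\varepsilon^2$ then brings a gain of order $\varepsilon$, which the linear approximation misses.

\subsection{A Corrected Envelope Theorem}

The derivative GF propose is the right one at tie-free distributions, but the remainder must be measured differently.

\begin{theorem}[Envelope Theorem]\label{thm:env}
Let $F_0$ be tie-free, and let $g_0$ be the profit function of one of its optimal menus. There is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that all $F,G\in\mathcal F$ within distance $r$ of $F_0$ satisfy
\[
\Big|\Pi(G)-\Pi(F)-\int g_0\dd(G-F)\Big|\le\sup_h\Big|\int h\dd(G-F)\Big|,
\]
where the supremum is over all $h$ with $V(h)\le 2L$ and $\int|h|\dd F\le\omega(r)$.
\end{theorem}

\begin{proof}
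Define
\[
\omega(r):=2Lr+\sup\Big\{\int|g_M-g_0|\dd F_0:\ \pi(M,F_0)\ge\Pi(F_0)-2Lr\Big\}.
\]
Since $F_0$ is tie-free, Lemma \ref{lem:menus}(ii) gives $\omega(r)\to0$. For $M\in\mathcal M^*(F)$ and $M'\in\mathcal M^*(G)$, optimality implies
\begin{equation}\label{sandwich}
\int g_M\dd(G-F)\le\Pi(G)-\Pi(F)\le\int g_{M'}\dd(G-F).
\end{equation}
So it suffices to check that $h=g_M-g_0$ and $h=g_{M'}-g_0$ are admissible. Each has $V(|h|)\le V(h)\le2L$. By Lipschitz continuity, $M$ and $M'$ each earn at least $\Pi(F_0)-2Lr$ at $F_0$. Hence \eqref{bv} gives $\int|h|\dd F\le 2Lr+\int|h|\dd F_0\le\omega(r)$.
\end{proof}

If $F=F_0$ and $\mathrm dG=(1+\varphi)\dd F_0$, the bound is at most $\omega(\|\varphi\|)\,\|\varphi\|$. Thus $\Pi$ is Fr\'echet differentiable at a tie-free $F_0$ when the supremum norm is placed on densities relative to $F_0$.

\section{Inference}\label{sec:inf}

\subsection{Sampling Error}

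An empirical distribution need not have a density relative to the population, but its histogram does. The next lemma passes from one to the other. Throughout, draws from $F$ are generated as $Q(U_1),\dots,Q(U_n)$, where $Q(u):=\min\{\theta\in\Theta:F(\theta)\ge u\}$ and the $U_i$ are independent and uniform on $(0,1]$. This allows $F$ to have atoms.

\begin{lemma}\label{lem:hist}
Let $G$ be the empirical distribution of $n$ draws from $F\in\mathcal F$. For every integer $k\ge1$ there are random variables $A,B\ge0$, with $\E A\le(1/k+1/n)^{1/4}$ and $\E B\le k$, such that
\[
\sqrt n\,\Big|\int h\dd(G-F)\Big|\le A\,V(h)+B\int|h|\dd F
\]
simultaneously for all $h$ of bounded variation.
\end{lemma}

\begin{proof}
Divide $(0,1]$ into the cells $((j-1)/k,j/k]$, and let $N_j\sim\mathrm{Bin}(n,1/k)$ count the $U_i$ in cell $j$. Let $H$ be the empirical distribution of the $U_i$. Let $\bar H$ be their histogram, the distribution with density $kN_j/n$ on cell $j$. Then
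\[
\int h\dd(G-F)=\int h\circ Q\dd(H-\bar H)+\int_0^1(h\circ Q)\,(\bar H'-1)\dd u.
\]
Here $V(h\circ Q)\le V(h)$ and $\int_0^1|h\circ Q|\dd u=\int|h|\dd F$. By \eqref{bv}, the inequality therefore holds with
\[
A:=\sqrt n\,\|H-\bar H\|,\qquad B:=\sqrt n\,\max_j|kN_j/n-1|.
\]
Bounding the maximum by a sum gives $\E B^2\le (k^2/n)\sum_j\Var N_j\le k^2$.

On cell $j$, the supremum of $|H-\bar H|$ is $N_jD_j/n$, where $D_j$ is the distance between the empirical distribution of the points in the cell and the uniform distribution on it ($D_j=0$ if the cell is empty). Conditionally on which points fall in the cell, they are independent and uniform there. So \eqref{dkw} gives $\E[(N_jD_j)^4\mid N_j]\le N_j^2$, and
\[
\E A^4\le\frac1{n^2}\sum_j\E N_j^2\le\frac{k}{n^2}\Big(\frac{n^2}{k^2}+\frac nk\Big)=\frac1k+\frac1n .
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Asymptotic Normality and the Bootstrap}

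The main result is that the conclusion of GF's Theorem 3 holds at $F_0$ if and only if $F_0$ is tie-free.

\begin{theorem}\label{thm:main}
Let $F_0\in\mathcal F$.

(i) Suppose $F_0$ is tie-free. Let $g_0$ be the profit function of an optimal menu and $\sigma^2:=\Var_{F_0}g_0$. Then $T_n\overset{d}{\to}N(0,\sigma^2)$. Almost surely, the law of $T_n^*$ given the data converges to the same limit.

(ii) Suppose $F_0$ is not tie-free. Then $T_n$ does not converge in distribution to $N(0,s^2)$ for any $s\ge0$.
\end{theorem}

\begin{proof}
(i) Let $F_n\in\mathcal F$ be any deterministic sequence with $\|F_n-F_0\|\to0$, and let $G_n$ be the empirical distribution of $n$ draws from $F_n$. It suffices to show that
\begin{equation}\label{moving}
\sqrt n\,\big(\Pi(G_n)-\Pi(F_n)\big)\overset{d}{\to}N(0,\sigma^2).
\end{equation}
Indeed, $F_n=F_0$ gives the claim for $T_n$. The realized sequence $F_n=\hat F_n$ gives the claim for $T_n^*$, since it converges to $F_0$ almost surely by \eqref{dkw} and the Borel--Cantelli lemma.

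Put $W_n:=\sqrt n\int g_0\dd(G_n-F_n)$. This is a normalized sum of independent, centred, uniformly bounded variables. Its variance $\Var_{F_n}g_0$ tends to $\sigma^2$, by \eqref{bv} applied to $g_0$ and $g_0^2$. So $W_n\overset{d}{\to}N(0,\sigma^2)$ by Lindeberg's theorem, or by Chebyshev's inequality if $\sigma=0$.

Let $R_n$ be the left side of \eqref{moving} minus $W_n$. Let $r_n:=\max\{\|F_n-F_0\|,\|G_n-F_0\|\}$, which tends to zero in probability by \eqref{dkw}. For each fixed $k$, Theorem \ref{thm:env} and Lemma \ref{lem:hist} give
\[
|R_n|\le 2LA+\omega(r_n)B .
\]
The last term tends to zero in probability, because $\E B\le k$ for all $n$. By Markov's inequality, $\limsup_n\Prob(|R_n|>\varepsilon)\le4Lk^{-1/4}/\varepsilon$ for every $\varepsilon>0$. As $k$ is arbitrary, $R_n\overset{p}{\to}0$, which proves \eqref{moving}.

(ii) Take optimal profit functions $g_1,g_2$ that differ with positive $F_0$-probability. By \eqref{sandwich} and the bivariate central limit theorem,
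\[
T_n\ge\max_{i=1,2}\sqrt n\int g_i\dd(\hat F_n-F_0)\overset{d}{\to}\max\{Z_1,Z_2\},
\]
where $(Z_1,Z_2)$ is centred normal. Since $g_1-g_2$ has mean zero, $\Var(Z_1-Z_2)=\int(g_1-g_2)^2\dd F_0>0$. Hence $\E\max\{Z_1,Z_2\}=\frac12\E|Z_1-Z_2|>0$. Any limit law of $T_n$ stochastically dominates this maximum, so it cannot have mean zero.
\end{proof}

In an important class of models, GF's Theorem 3 is therefore true exactly as they state it. The class includes the specification of Mussa and Rosen (1978). The proof is in Appendix C.

\begin{proposition}\label{prop:convex}
Suppose $v(\theta,x)=a(\theta)w(x)$, with $w$ continuous, concave and strictly increasing, and suppose $c$ is strictly convex. Then every $F\in\mathcal F$ is tie-free.
\end{proposition}

\section{Extension to Distributions with Ties}\label{sec:ties}

Inference remains possible at every distribution, with a different limit and a smaller resample. Since $L^1(F_0)$ is separable, there are optimal profit functions $g_1,g_2,\dots$ (not necessarily distinct) that are $L^1(F_0)$-dense in $\{g_M:M\in\mathcal M^*(F_0)\}$. Let $(Z_i)$ be a centred Gaussian sequence with $\E Z_iZ_j=\operatorname{Cov}_{F_0}(g_i,g_j)$.

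\begin{theorem}\label{thm:ties}
For every $F_0\in\mathcal F$, $T_n\overset{d}{\to}\sup_iZ_i$. Moreover, let $\hat F^*_{m,n}$ be the empirical distribution of $m$ independent draws from $\hat F_n$, where $m\to\infty$ and $m/n\to0$. Then the law of $\sqrt m\,\big(\Pi(\hat F^*_{m,n})-\Pi(\hat F_n)\big)$ given the data converges weakly, in probability, to the same limit.
\end{theorem}

Appendix D derives this from the same two lemmas. Shrinking the resample is a known remedy for nondifferentiability; see D\"umbgen (1993).

\section{Concluding Remarks}\label{sec:end}

The normal approximation proposed by GF is valid precisely when all optimal menus earn the same profit from almost every type. Otherwise, the firm selects among optimal menus the one that the sample happens to favour. This shifts its estimate upward by an amount of the same order as the standard error, and Theorem \ref{thm:ties} applies instead. All of these statements concern a fixed $F_0$; no uniformity over $\mathcal F$ is claimed.

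\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Beran, R. 1984. ``Bootstrap Methods in Statistics.'' \emph{Jahresbericht der Deutschen Mathematiker-Vereinigung} 86: 14--30.

Bickel, P. J., and D. A. Freedman. 1981. ``Some Asymptotic Theory for the Bootstrap.'' \emph{Annals of Statistics} 9: 1196--1217.

C\'arcamo, J., A. Cuevas, and L.-A. Rodr\'iguez. 2020. ``Directional Differentiability for Supremum-Type Functionals: Statistical Applications.'' \emph{Bernoulli} 26: 2143--2175.

Danskin, J. M. 1966. ``The Theory of Max-Min, with Applications.'' \emph{SIAM Journal on Applied Mathematics} 14: 641--664.

Donsker, M. D. 1952. ``Justification and Extension of Doob's Heuristic Approach to the Kolmogorov--Smirnov Theorems.'' \emph{Annals of Mathematical Statistics} 23: 277--281.

D\"umbgen, L. 1993. ``On Nondifferentiable Functions and the Bootstrap.'' \emph{Probability Theory and Related Fields} 95: 125--140.

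Dvoretzky, A., J. Kiefer, and J. Wolfowitz. 1956. ``Asymptotic Minimax Character of the Sample Distribution Function and of the Classical Multinomial Estimator.'' \emph{Annals of Mathematical Statistics} 27: 642--669.

Fang, Z., and A. Santos. 2019. ``Inference on Directionally Differentiable Functions.'' \emph{Review of Economic Studies} 86: 377--412.

Gon\c{c}alves, D., and B. A. Furtado. 2024. ``Statistical Mechanism Design: Robust Pricing, Estimation and Inference.'' arXiv:2405.17178.

Kiefer, J., and J. Wolfowitz. 1976. ``Asymptotically Minimax Estimation of Concave and Convex Distribution Functions.'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 34: 73--85.

Kr\"atschmer, V. 2021. ``First Order Asymptotics of the Sample Average Approximation Method to Solve Risk Averse Stochastic Programs.'' arXiv:2107.13863.

Maskin, E., and J. Riley. 1984. ``Monopoly with Incomplete Information.'' \emph{RAND Journal of Economics} 15: 171--196.

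Massart, P. 1990. ``The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality.'' \emph{Annals of Probability} 18: 1269--1283.

Milgrom, P., and I. Segal. 2002. ``Envelope Theorems for Arbitrary Choice Sets.'' \emph{Econometrica} 70: 583--601.

Mussa, M., and S. Rosen. 1978. ``Monopoly and Product Quality.'' \emph{Journal of Economic Theory} 18: 301--317.

Myerson, R. B. 1981. ``Optimal Auction Design.'' \emph{Mathematics of Operations Research} 6: 58--73.

Nguyen, H. D., J. Westerhout, and X. Guo. 2026. ``On Rates of Convergence for Sample Average Approximations without Smoothness.'' arXiv:2604.25153.

R\"omisch, W. 2004. ``Delta Method, Infinite Dimensional.'' In \emph{Encyclopedia of Statistical Sciences}. Wiley.

Shapiro, A. 1991. ``Asymptotic Analysis of Stochastic Programs.'' \emph{Annals of Operations Research} 30: 169--186.
\par}

\section*{Appendix}

\subsection*{Appendix A. Proof of Lemma \ref{lem:menus}}

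(i) Let types $\theta<\theta'$ choose $(x,p)$ and $(x',p')$. If $x>x'$, their choices and supermodularity give
\[
p-p'\le v(\theta,x)-v(\theta,x')\le v(\theta',x)-v(\theta',x')\le p-p'.
\]
Both types are then indifferent between the two items. They resolve indifference by the same rule, so they cannot choose differently. Hence $x\le x'$. Also $p\le p'$, since otherwise $\theta$ would strictly prefer $(x',p')$. Thus $p_M$ and $c\circ x_M$ are nondecreasing, with values in $[0,v(\overline\theta,\overline x)]$ and $[0,c(\overline x)]$. Both bounds follow.

(ii) Call a family of triples $(\theta,x,p)\in\Theta\times X\times\mathbb R_+$ \emph{implementable} if, in each triple, $\theta$ weakly prefers $(x,p)$ to $(0,0)$ and to the item of every other triple. For any such family,
\begin{equation}\label{menu}
\text{some menu }M\text{ satisfies }g_M(\theta)\ge p-c(x)\text{ for every triple }(\theta,x,p).
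\end{equation}
To build $M$, take the closure of the set of items, add $(0,0)$, and delete all items with $p<c(x)$. The result is compact, since prices are at most $v(\overline\theta,\overline x)$. It is a menu, since $c(x)>0$ for $x>0$. If the item of a triple survives, then by continuity it is a best choice from $M$ for its type, and \eqref{menu} holds because indifference favours the firm. If it is deleted, then $g_M(\theta)\ge0>p-c(x)$.

By Helly's theorem, a uniformly bounded sequence of nondecreasing functions has a subsequence that converges at every point. So $(x_{M_n},p_{M_n})\to(x,p)$ pointwise along a subsequence. By bounded convergence, $g_{M_n}\to g:=p-c\circ x$ in $L^1(F)$ along it, and $\int g\dd F=\Pi(F)$. Weak inequalities pass to the limit, so the triples $(\theta,x(\theta),p(\theta))$ are implementable. By \eqref{menu}, some menu has $g_M\ge g$. Since $\int g_M\dd F\le\Pi(F)$, this menu is optimal and $g_M=g$ $F$-almost surely.\qed

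\medskip
Statement \eqref{menu} also shows that the statistics in this paper are measurable. It identifies $\Pi(\hat F_n)$ with the largest average profit over implementable assignments of items to the $n$ observations. These constraints are closed and the items lie in a fixed compact set, so this maximum is upper semicontinuous in the sample.

\subsection*{Appendix B. Proof of Proposition \ref{prop:fail}}

First consider \eqref{posted}. A consumer's indirect utility from $M$ is convex and continuous, vanishes at $0$, and has subgradient $x_M$. Hence $p_M(\theta)=\theta x_M(\theta)-\int_0^\theta x_M(s)\dd s$. With $t_y:=\inf\{\theta:x_M(\theta)>y\}$, this gives
\[
g_M(\theta)=\int_0^{x_M(1)}(t_y-\kappa)\,\mathbf 1\{x_M(\theta)>y\}\dd y .
\]
Integrating against $F$ bounds $\pi(M,F)$ by the right side of \eqref{posted}. That maximum exists by upper semicontinuity, and a menu $\{(0,0),(1,t)\}$ attains it.

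Now let $\Pi(F)>0$, and let $p>\kappa$ be the smallest maximizer in \eqref{posted}. Suppose $\Pi$ has a Fr\'echet derivative $D$ at $F$. For $t\in[\kappa,p)$, put $G_{\varepsilon,t}:=(1-\varepsilon)F+\varepsilon\delta_t$, where $\delta_t$ is the point mass at $t$. Since $\|G_{\varepsilon,t}-F\|\le\varepsilon$,
\[
\Pi(G_{\varepsilon,t})=\Pi(F)+\varepsilon D(\delta_t-F)+o(\varepsilon)\qquad\text{uniformly in }t.
\]
Fix $t$. By upper semicontinuity, the profit under $F$ from prices in $[\kappa,t]$ is bounded away from $\Pi(F)$. Higher prices do not sell to the added atom. So $\Pi(G_{\varepsilon,t})=(1-\varepsilon)\Pi(F)$ for all small $\varepsilon$, which forces $D(\delta_t-F)=-\Pi(F)$.

It follows that $\Pi(G_{\varepsilon,t})=(1-\varepsilon)\Pi(F)+o(\varepsilon)$ uniformly in $t$. But for $t=p-\varepsilon^2$, posting the price $t$ gives
\[
\Pi(G_{\varepsilon,t})\ge(p-\varepsilon^2-\kappa)\big[(1-\varepsilon)\Prob_F(\theta\ge p)+\varepsilon\big]\ge(1-\varepsilon)\Pi(F)+\varepsilon(p-\kappa)-\varepsilon^2,
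\]
a contradiction.\qed

\subsection*{Appendix C. Proof of Proposition \ref{prop:convex}}

Let $(x_1,p_1)$ and $(x_2,p_2)$ be the choice functions of two menus optimal for $F$. Define $x$ by $w(x)=\frac12(w(x_1)+w(x_2))$, and let $p:=\frac12(p_1+p_2)$. Utility is linear in $(w(x),p)$, so this assignment is implementable. Concavity of $w$ gives $x\le\frac12(x_1+x_2)$. Hence $c(x)\le\frac12(c(x_1)+c(x_2))$, strictly wherever $x_1\ne x_2$. By \eqref{menu} and optimality, $S:=\{x_1=x_2\}$ has $F$-probability one.

Next, give each type in $S$ the quantity $x_1$ at the price $\max\{p_1,p_2\}$. The utility from any of these items is the smaller of the utilities from the two original items, so this assignment is also implementable. By \eqref{menu} and optimality, $\max\{p_1,p_2\}=p_1=p_2$ almost surely. The two profit functions therefore agree almost surely.\qed

\subsection*{Appendix D. Proof of Theorem \ref{thm:ties}}

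Fix $\delta>0$. For all large $J$, every menu with $\pi(M,F_0)\ge\Pi(F_0)-1/J$ satisfies $\int|g_M-g_i|\dd F_0\le\delta$ for some $i\le J$. Otherwise Lemma \ref{lem:menus}(ii) would produce an optimal profit function at distance at least $\delta$ from every $g_i$.

For such $J$, put $T_{n,J}:=\max_{i\le J}\sqrt n\int g_i\dd(\hat F_n-F_0)$. With probability tending to one, $2L\|\hat F_n-F_0\|\le1/J$. On this event, a menu optimal for $\hat F_n$ loses at most $1/J$ at $F_0$, so \eqref{sandwich} and Lemma \ref{lem:hist} give
\[
0\le T_n-T_{n,J}\le2LA+\delta B .
\]
Hence $\limsup_n\Prob(|T_n-T_{n,J}|>\varepsilon)\le(2Lk^{-1/4}+\delta k)/\varepsilon$. Choosing $k$ large and then $\delta$ small shows that the left side tends to zero as $J\to\infty$.

For fixed $J$, the central limit theorem gives $T_{n,J}\overset{d}{\to}\max_{i\le J}Z_i$. These maxima increase to $\sup_iZ_i$. The supremum is almost surely finite, because $|T_{n,J}|\le L\sqrt n\,\|\hat F_n-F_0\|$ is bounded in probability uniformly in $n$ and $J$. Letting $n\to\infty$ and then $J\to\infty$ yields $T_n\overset{d}{\to}\sup_iZ_i$.

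For the resampling claim, construct $H$, $\bar H$ and $A$ as in Lemma \ref{lem:hist} from $m$ uniform variables independent of the data. One may take $\hat F^*_{m,n}=H\circ\hat F_n$. The variable $T'_m:=\sqrt m\,(\Pi(H\circ F_0)-\Pi(F_0))$ is independent of the data and has the law of $T_m$. Since $\bar H$ is $k$-Lipschitz,
\[
\sqrt m\,\|H\circ\hat F_n-H\circ F_0\|\le2A+k\sqrt m\,\|\hat F_n-F_0\| .
\]
So the resampled statistic differs from $T'_m$ by at most $2LA+L(k+1)\sqrt m\,\|\hat F_n-F_0\|$. The second term tends to zero in probability, by \eqref{dkw} and $m/n\to0$. As $k$ is arbitrary, the difference itself tends to zero in probability. By Markov's inequality, the conditional probability that it exceeds any $\varepsilon>0$ also tends to zero in probability. Since $T'_m\overset{d}{\to}\sup_iZ_i$, the claim follows.\qed

\end{document}
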